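# When Does Cauchy Regression Have a Unique Solution?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Cauchy regression (CR) learns regression coefficients together with a scale parameter, and a tuning constant controls how many outliers it tolerates. Its breakdown point is a property of the global minimizer of a non-convex objective, but reweighting algorithms find only stationary points. We ask for which designs and tuning constants the two agree, whatever the responses are. The answer is governed by one number μ, the least (fractional) number of observations that can carry half the squared norm of a fitted vector. If the tuning constant is below 2μ, then for every non-degenerate response CR has exactly one stationary point, reweighting reaches it from any start, and it obeys an explicit error bound under gross corruption. This threshold is sharp to within one observation. For Gaussian designs with d = o(n), the Student-t likelihood is therefore unimodal for all responses above 7.06… degrees of freedom, and not below. We also show that no tuning makes all local solutions of CR more resistant to response outliers than least absolute deviation (LAD), up to one observation.**

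***Index Terms*— Cauchy regression, Student-t likelihood, unimodality, tuning constant, breakdown point.**

## I. Introduction

Large data sets are usually fitted without being inspected. A regression method for such data should tolerate corrupted records, and its output should not depend on where the solver starts. Cauchy regression (CR) is known to meet the first requirement. This paper determines when it meets the second.

Let $X\in\mathbb R^{n\times d}$ have rank $d<n$ and rows $x_i^T$, let $y\in\mathbb R^n$, and put $\rho(u)=\ln(1+u^2)$. In the form studied by Liu and Tao [1], CR minimizes

$$F(w,\sigma)=\sum_{i=1}^n\rho\Big(\frac{y_i-x_i^Tw}{\sigma}\Big)+k\ln\sigma$$

over $w\in\mathbb R^d$ and $\sigma>0$. We write the tuning constant as $k=2m$ with $m>0$. The choice $m=n/(\nu+1)$ gives maximum likelihood for Student-$t$ errors with $\nu$ degrees of freedom [2].

Mizera and Müller [3] showed that a suitable tuning gives the global minimizer the highest possible breakdown point against corrupted responses. Liu and Tao [1] instead examined the sample weights in a stationarity equation, and used them to rank CR above LAD in robustness. The first argument concerns the global minimizer, whereas the second does not distinguish between stationary points. This raises our question: *for which designs and tuning constants do the weighted equations determine the estimator, and how much robustness is available when they do?*

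For the location-scale model, unimodality is classical. Copas [4] proved it for $\nu=1$, and it holds for all $\nu\ge1$ [5], [6], [7]. Estimating the scale is essential here, since a fixed scale produces extra local minima [8]. It has long been known that unimodality can fail in regression [9], [10]. Modern positive results for non-convex robust regression [11], [12], [13] use a fixed scale, assume a stochastic model for the responses, and work in a bounded parameter region. To our knowledge, no sharp condition for unimodality on a general design has been given.

We give such a condition. It is deterministic, it covers all non-degenerate responses at once, and it applies on the whole parameter space. As in [4], [5], we study curvature at stationary points. The new ingredients are an exact sum-of-squares formula for that curvature and a matching construction of spurious minima. The design quantity that emerges is related to the null space properties of compressed sensing [14] and to the subset conditions used for hard thresholding [15].

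Section II sets up the weighted equations, and Section III states the threshold. Section IV compares CR with LAD and evaluates the threshold for Gaussian designs. Section V contains the proofs, and Section VI concludes.

## II. The sample-weighted equations

Put

$$u_i=\frac{y_i-x_i^Tw}{\sigma},\qquad q_i=\frac{u_i^2}{1+u_i^2}\in[0,1).$$

A point $(w,\sigma)$ is stationary exactly when

$$\sum_{i=1}^n(1-q_i)u_ix_i=0,\qquad \sum_{i=1}^nq_i=m. \tag{1}$$

The scalar equation examined in [1] is the inner product of the first equation with $w$. The second equation says that the weights $\omega_i=1-q_i$ always sum to $n-m$. Thus $m$ is the total weight that CR discards.

The usual solver is the EM iteration [2]:

$$w^+=\arg\min_{v}\sum_i\omega_i(y_i-x_i^Tv)^2,\qquad (\sigma^+)^2=\frac1m\sum_i\omega_i(y_i-x_i^Tw^+)^2. \tag{2}$$

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. A subscript $S$ restricts a vector or matrix to the rows in $S$.

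*Definition 1 (Regular response):* A vector $w$ is an *exact fit* if $\|y-Xw\|_0\le m$. The response $y$ is *regular* if it has no exact fit.

At an exact fit, $F(w,\cdot)$ is strictly increasing, so the scale collapses to zero. If $m<n-d$, the non-regular responses form a finite union of proper subspaces. For regular $y$, the *profile objective* is $G(w)=\min_\sigma F(w,\sigma)$. A local minimizer of $F$ is *spurious* if it is not global.

## III. The uniqueness threshold

Let $V$ be the column space of $X$.

*Definition 2 (Half-energy index):* For $0\le t\le n$, let

$$N_t(z)^2=\max\Big\{\sum_ip_iz_i^2:\ p\in[0,1]^n,\ \sum_ip_i=t\Big\},\qquad \beta(t)=\max_{z\in V\setminus\{0\}}\frac{N_t(z)^2}{\|z\|^2}.$$

The half-energy index of the design is $\mu=\min\{t:\beta(t)\ge1/2\}$.

For integer $t$, $N_t(z)^2$ is the sum of the $t$ largest squared entries of $z$. We also use

$$\ell=\max_ix_i^T(X^TX)^{-1}x_i,\qquad D=\min_{z\in V\setminus\{0\}}\|z\|_0.$$

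Here $\ell$ is the maximum leverage, and $D$ is the least number of rows whose deletion lowers the rank.

The constant $1/2$ in Definition 2 comes from the following identity. It computes the second derivative of $F$ along a line in the coordinates $(w,\ln\sigma)$.

**Lemma 1:** Let $u,z\in\mathbb R^n$ with $z\neq0$, and let $\alpha\in\mathbb R$. Put $\psi_i=\rho'(u_i)$, $c_i=1-2q_i$ and $\bar c=\sum_ic_iz_i^2/\|z\|^2$. If $\sum_i\psi_iz_i=0$, then

$$\frac{d^2}{dt^2}\Big|_{t=0}\sum_i\rho\big((u_i-tz_i)e^{-\alpha t}\big)=\sum_i\big(\alpha\psi_i+(c_i-\bar c)z_i\big)^2+\bar c(1+\bar c)\|z\|^2.$$

At a solution of (1), every nonzero $z\in V$ has $\bar c\ge1-2\beta(m)$. This leads to the first half of the answer.

**Theorem 1:** Suppose $m<\mu$.

(i) For every regular $y$, $F$ has exactly one stationary point $(\hat w,\hat\sigma)$. It is the global minimizer, and iteration (2) converges to it from every starting point. Every sublevel set of $G$ is convex.

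(ii) For every $w^*\in\mathbb R^d$ and every set $S$ with $|S|\le m$, this point satisfies

$$\|X(\hat w-w^*)\|\le\frac{2\sqrt2}{1-2\beta(m)}\,\big\|(y-Xw^*)_{S^c}\big\|.$$

(iii) For every non-regular $y$, there is a unique exact fit and no stationary point.

Part (ii) allows $\lfloor m\rfloor$ arbitrary responses and assumes nothing about the distribution of the remaining errors.

For the converse, put $\lambda(S)=\max_{z\in V\setminus\{0\}}\|z_S\|^2/\|z\|^2$. Call $m$ *multimodal* for $X$ if $F$ has a spurious local minimizer for every $y$ in some nonempty open set of regular responses.

**Lemma 2:** For each $\eta\in(0,1/4]$ there is $c_\eta>0$ with the following property. Let $\lambda(S)\in[\frac12+\eta,1-\eta]$, and let $m=|S|+\delta<n-d$ with $0<\delta\le1$. If

$$\delta\Big(\ell+\frac1{n-|S|-d}\Big)\le c_\eta,$$

then $m$ is multimodal.

**Theorem 2:**

(i) For every design with $D\ge5$,

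$$\mu\le\inf\{m:\ m\text{ is multimodal}\}\le\lfloor\mu\rfloor+1.$$

(ii) For each $\epsilon\in(0,1/2)$ there is $\ell_0>0$, depending only on $\epsilon$, such that the following holds. For every design with $\ell\le\ell_0$, every $m\in[\mu+\epsilon n,(1-\epsilon)n]$ is multimodal.

Part (i) locates the first failure to within one observation, on any design that keeps its rank after four deletions. Part (ii) shows that failure persists above the threshold when the leverages are small.

Repeating every row $r$ times preserves $\mu/n$ and divides $\ell$ by $r$. Hence, over the replications of any given design, the critical number of degrees of freedom is exactly $n/\mu-1$.

## IV. The tuning constant

A larger tuning constant can raise the breakdown point of the global minimizer. One might hope that the spurious minima it creates are robust as well. The next result shows that LAD sets a limit on this.

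Let $s_1$ be the least size of a set $S$ such that

$$\|z_S\|_1>\|z_{S^c}\|_1\quad\text{for some }z\in V. \tag{3}$$

This is the classical quantity governing LAD on a fixed design. The least number of corrupted responses that can make LAD unbounded is $s_1-1$ or $s_1$, depending on ties [16], [17].

**Theorem 3:** Let $S$ satisfy (3). Fix any $m>0$, any responses $y_{S^c}$ and any $R>0$. There are responses $y_S$ for which either $F$ has a local minimizer with $\|w\|\ge R$, or there is an exact fit with $\|w\|\ge R$. If $m+|S|<D$, the first alternative can always be achieved.

In particular, if $m+s_1<D$ and spurious minimizers never occur, then $s_1$ outliers break the global minimizer itself.

We now evaluate the threshold. For a one-way layout, Lemma 3 below shows that $\mu$ is half the size of the smallest group. With $j$ equal groups, the critical value is therefore $\nu=2j-1$. The case $j=1$ is the classical location-scale boundary. For Gaussian covariates the critical value does not depend on the dimension.

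**Theorem 4:** Let the rows be i.i.d. non-degenerate centered Gaussian vectors, with or without an added intercept coordinate. Let $n\to\infty$ with $d/n\to0$. Then, in probability,

$$\frac\mu n\to b^*=\Pr\{\chi_1^2>\operatorname{median}(\chi_3^2)\}\approx0.124.$$

Fix $\nu>0$, take $m=n/(\nu+1)$, and put $\nu^*=1/b^*-1\approx7.06$. With probability tending to one over the design:

- if $\nu>\nu^*$, Theorem 1 applies, simultaneously for all responses;
- if $\nu<\nu^*$, then $m$ is multimodal.

Moreover, $s_1/n\le\Pr\{\chi^2_1>2\ln2\}+o_P(1)$, and this probability is about $0.239$.

The constant $0.239$ is the known threshold for $\ell_1$ decoding [18]. On Gaussian designs, CR can thus be tuned to tolerate any fraction of corrupted responses below 12.4% while having a unique solution. No tuning protects all local solutions beyond 23.9%, although the global minimizer can tolerate nearly 50%. The popular choice $\nu=4$ [2] lies on the multimodal side.

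## V. Proof

### A. Auxiliary Results

**Lemma 3:** We have $1/(2\ell)\le\mu\le D/2$ and $D\le n-d+1$. For $\mu\le t\le n$,

$$\beta(t)\ge\frac12+\frac{t-\mu}{2n}.$$

*Proof.* The function $\beta$ is continuous and nondecreasing, and $\beta(\mu)=1/2$. Every $z\in V$ has $z_i^2\le\ell\|z\|^2$, so $\beta(t)\le t\ell$. Taking $p_i=1/2$ on the support of a sparsest $z$ gives $\mu\le D/2$. Some nonzero $z\in V$ vanishes on any prescribed $d-1$ rows, so $D\le n-d+1$.

For the last claim, take an optimal pair $(z,p)$ at $\mu$. Replace $p_i$ by $p_i+\theta(1-p_i)$, where $\theta=(t-\mu)/(n-\mu)$. The new weights sum to $t$ and capture the share $(1+\theta)/2$. ∎

**Lemma 4:** Let $y$ be regular for a design $X$ of any rank. For every $C$, the set $\{(Xw,\sigma):F(w,\sigma)\le C\}$ is a compact subset of $V\times(0,\infty)$.

*Proof.* Let $p=\lfloor m\rfloor+1$. For each set $J$ of $n-p+1$ rows, $y_J$ has positive distance from the column space of $X_J$. Hence there is $c>0$ such that, for every $w$, at least $p$ residuals have absolute value at least $c$. Therefore

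$$F(w,\sigma)\ge p\ln(1+c^2/\sigma^2)+2m\ln\sigma.$$

Since $p>m>0$, this confines $\sigma$ to a compact subinterval of $(0,\infty)$. The inequality $F\le C$ then bounds every residual. ∎

We use one result on subset selection. It is the dual set spectral sparsification lemma of [19], with the second set taken to be the standard basis.

**Theorem 5 ([19]):** If $X^TX=I$ and $d<r\le n$ is an integer, there are weights $0\le\pi_i\le(1+\sqrt{n/r})^2$, at most $r$ of them nonzero, such that

$$\sum_i\pi_ix_ix_i^T\succeq(1-\sqrt{d/r})^2I.$$

### B. Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* With $\psi=2u/(1+u^2)$ and $c=(1-u^2)/(1+u^2)$, direct calculation gives

$$\rho''=c(1+c),\qquad u\rho''+\rho'=\psi(1+c),\qquad u^2\rho''+u\rho'=\psi^2.$$

At $t=0$, the first two derivatives of $(u_i-tz_i)e^{-\alpha t}$ are $-(z_i+\alpha u_i)$ and $2\alpha z_i+\alpha^2u_i$. The required second derivative is thus

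$$\sum_i\big[\alpha^2\psi_i^2+2\alpha\psi_iz_i(1+c_i)+z_i^2c_i(1+c_i)\big].$$

Because $\sum_i\psi_iz_i=0$, we may replace $1+c_i$ by $c_i-\bar c$ in the middle term. Completing the square leaves

$$\sum_iz_i^2\big[c_i(1+c_i)-(c_i-\bar c)^2\big]=\sum_iz_i^2\big[(1+2\bar c)c_i-\bar c^2\big]=\bar c(1+\bar c)\|z\|^2.\qquad∎$$

*Proof of Theorem 1.* (i) A global minimizer exists by Lemma 4. For fixed $w$, the sum $\sum_iq_i$ decreases in $\sigma$, with negative derivative, from $\|y-Xw\|_0>m$ to $0$. The scale equation therefore has a unique smooth solution $\sigma(w)$, and $G(w)=F(w,\sigma(w))$.

Let $f(t)=G(w+th)$ with $h\ne0$, and suppose $f'(0)=0$. Then $z=Xh/\sigma(w)$ satisfies $\sum_i\psi_iz_i=0$. Since $\partial F/\partial\ln\sigma=0$ at $(w,\sigma(w))$, $f''(0)$ equals the derivative in Lemma 1 with $\alpha=\frac{d}{dt}\ln\sigma(w+th)|_{t=0}$. The scale equation gives

$$\bar c=1-\frac{2\sum_iq_iz_i^2}{\|z\|^2}\ge1-2\beta(m)>0.$$

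Hence $f''(0)>0$.

On every line, each critical point of $G$ is thus a strict local minimum. Consequently $G$ cannot attain its maximum over a segment at an interior point, so its sublevel sets are convex. Two distinct stationary points would give two strict local minima on a line, with an interior maximum between them. This proves uniqueness.

For convergence, concavity of the logarithm gives

$$F(w',\sigma')\le F(w,\sigma)+\sum_i\omega_i\big((u_i')^2-u_i^2\big)+2m\ln(\sigma'/\sigma),$$

where $u'_i$ are the scaled residuals at $(w',\sigma')$. Equality holds at $(w,\sigma)$, and (2) is the unique minimizer of the right side. The update is continuous, and it strictly lowers $F$ except at its fixed points, which are the solutions of (1).

By Lemma 4 the iterates stay in a compact set. Their objective values converge, so the update cannot lower $F$ at a limit point. Every limit point is therefore $(\hat w,\hat\sigma)$.

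(ii) We prove the bound for any solution of (1), without assuming regularity. Put $T=S^c$,

$$z=X(\hat w-w^*)/\hat\sigma,\qquad\zeta=(y-Xw^*)/\hat\sigma,$$

so that $u=\zeta-z$. Define

$$Q=\sum_Tq_i=\sum_T(1-q_i)u_i^2,\qquad A=\sum_T(1-q_i)z_i^2,\qquad B=\sum_Sq_iz_i^2.$$

The second equation in (1) gives $\sum_S(1-q_i)=|S|-m+Q\le Q$. The first gives $\sum_i(1-q_i)u_iz_i=0$. By Cauchy–Schwarz,

$$Q=\sum_T(1-q_i)u_i\zeta_i+\sum_S(1-q_i)u_iz_i\le\sqrt Q\,\big(\|\zeta_T\|+\sqrt B\big).$$

The triangle inequality now yields

$$\sqrt A\le\sqrt Q+\|\zeta_T\|\le\sqrt B+2\|\zeta_T\|.$$

Since $A+B\le\|z\|^2$, it follows that $A-B\le2\sqrt2\,\|\zeta_T\|\|z\|$. On the other hand,

$$A-B=\|z\|^2-\|z_S\|^2-\sum_iq_iz_i^2\ge(1-2\beta(m))\|z\|^2.$$

Comparing these bounds and multiplying by $\hat\sigma$ proves (ii).

(iii) Two exact fits have fitted vectors differing in at most $2m<D$ entries, so they coincide. Apply (ii) with $w^*$ the exact fit and $S$ the support of its residual. Any stationary point would have $\hat w=w^*$, where the scale equation has no solution. ∎

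### C. Proof of Lemma 2 and Theorem 2

Both statements depend on $X$ only through $V$. We therefore assume $X^TX=I$, so that $\|x_i\|^2\le\ell$.

*Proof of Lemma 2.* Write $T=S^c$, $\lambda=\lambda(S)$ and $L=|T|-d\ge1$. Then $X_T^TX_T\succeq\eta I$.

Let $P$ be the projector onto the $L$-dimensional orthogonal complement of the columns of $X_T$. A uniformly random unit vector $e$ in that space satisfies

$$E\sum_ie_i^4=\frac{3\sum_iP_{ii}^2}{L(L+2)}\le\frac3L.$$

Fix such a unit vector with $\sum_ie_i^4\le3/L$. Let $h$ be a unit eigenvector of $X_S^TX_S$ for $\lambda$, and set

$$a=\frac{X_Sh}{\sqrt\lambda},\qquad v_0=\frac{\sqrt\lambda}{1-\lambda}h,\qquad\kappa=\frac{2\lambda-1}{1-\lambda},\qquad\gamma=\sqrt{\frac3{16\kappa}}.$$

Then $\|a\|=1$, $a_i^2\le2\ell$ and $4\eta\le\kappa\le1/\eta$. Also

$$X_S^Ta=X_T^TX_Tv_0,\qquad\|X_Tv_0\|^2=1+\kappa. \tag{4}$$

For $v\in\mathbb R^d$ and $t>0$, put $z=Xv$ and

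$$H_a(v,t)=\frac1\delta\sum_S\ln\big((1-\delta a_iz_i)^2+\delta ta_i^2\big)+\frac1\delta\sum_T\ln\Big(1+\frac{\delta(\gamma e_i-z_i)^2}t\Big)+\ln t.$$

If no $a_i$ vanishes, the responses $y_i=1/a_i$ on $S$ and $y_T=\delta\gamma e$ give

$$F(\delta v,\sqrt{\delta t})=\delta H_a(v,t)+\text{constant}. \tag{5}$$

We compare $H_a$ with

$$H(v,t)=t-2a^Tz_S+\frac{\gamma^2+\|z_T\|^2}t+\ln t.$$

By (4),

$$H(v,t)=\frac{\|X_T(v-tv_0)\|^2}t+\varphi(\kappa t)-\ln\kappa,\qquad\varphi(\tau)=\frac3{16\tau}+\ln\tau-\tau.$$

Consider the compact set

$$K=\{(v,t):\ 1/8\le\kappa t\le2,\ \|X_T(v-tv_0)\|^2\le t\}.$$

On $K$, the quantities $t$, $1/t$, $\gamma$ and $\|v\|$ are bounded in terms of $\eta$, and $z_i^2\le\ell\|v\|^2$. The arguments of the logarithms over $S$ are $1+O_\eta(\delta\ell)$, so they exceed $1/2$ when $c_\eta$ is small. Using $|\ln(1+\theta)-\theta|\le\theta^2$ for $\theta\ge-1/2$, we obtain on $K$

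$$|H_a-H|\le C_\eta\delta\Big(\sum_Sa_i^4+\sum_iz_i^4+\sum_Te_i^4\Big)\le C'_\eta\delta\Big(\ell+\frac1L\Big).$$

Choose $c_\eta$ so that this is at most $0.01$. The function $H_a(v,t)$ is jointly continuous in $(a,v,t)$, so we may perturb $a$ to make all its entries nonzero while keeping the error below $0.02$. By (5), there is then an open set of responses for which $F(\delta v,\sqrt{\delta t})/\delta$ is within $0.03$ of $H$ on $K$, up to an additive constant. Since $m<n-d$, it has a nonempty open subset of regular responses.

Finally, $\varphi'(\tau)=-(\tau-\frac14)(\tau-\frac34)/\tau^2$, and

$$\begin{aligned}\varphi(\tfrac18)-\varphi(\tfrac14)&=\tfrac78-\ln2>0.18,\\ \varphi(\tfrac34)-\varphi(\tfrac14)&=\ln3-1>0.09,\\ \varphi(2)-\varphi(\tfrac14)&=\ln8-\tfrac{77}{32}<-0.32.\end{aligned}$$

Let $K'=K\cap\{\kappa t\le3/4\}$. The minimum of $H$ on $K'$ is at $\kappa t=1/4$, $v=tv_0$, and $H$ exceeds this minimum by more than $0.09$ on the boundary of $K'$. Hence $F$, in the coordinates $(v,t)$, has a local minimizer in the interior of $K'$. It is spurious, because $F$ is strictly smaller at $\kappa t=2$, $v=tv_0$. ∎

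*Proof of Theorem 2.* (i) The lower bound follows from Theorem 1. Let $s=\lfloor\mu\rfloor+1$. Lemma 3 and $D\ge5$ give

$$s\le\lfloor D/2\rfloor+1\le D-2\le n-d-1.$$

Some set $S$ of size $s$ has $\lambda(S)=\beta(s)>1/2$. Also $\lambda(S)<1$, because $s<D$. Lemma 2 therefore applies to $m=s+\delta$ for all small $\delta>0$.

(ii) The leverages sum to $d$, so $1/n\le d/n\le\ell$. Assume $\ell_0\le\epsilon/4$, and put $s=\lceil m\rceil-1$ and $\eta=\epsilon/16$. Since $s\ge\mu+\epsilon n/2$, Lemma 3 gives a set of size $s$ with $\lambda\ge\frac12+\eta$.

Apply Theorem 5 with $r=n-s\ge\epsilon n\ge4d$. Enlarging the support of the weights if necessary gives a set $T$ of size $r$ with

$$X_T^TX_T\succeq\frac{(1-\sqrt{d/r})^2}{(1+\sqrt{n/r})^2}\,I\succeq\eta I.$$

Its complement has size $s$ and $\lambda\le1-\eta$.

Pass from the first set to this complement by exchanging one index at a time. Each exchange changes $\lambda$ by at most $\ell<1/8$, so some set along the way has $\lambda\in[\frac12+\eta,1-\eta]$. We also have $m<n-d$ and $(n-s-d)^{-1}\le2\ell/\epsilon$. Lemma 2 applies once $\ell_0(1+2/\epsilon)\le c_\eta$. ∎

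### D. Proof of Theorem 3

The idea is to minimize over the corrupted responses as well as over the parameters.

Let $z=Xh$ satisfy (3), and put $T=S^c$ and $s=|S|$. Choose $\xi\in\{-1,1\}^S$ with $\xi_iz_i=|z_i|$, and let $g=X_S^T\xi$. Then $g^Th=\|z_S\|_1>0$.

Suppose first that, for arbitrarily large $M$, some $w$ satisfies

$$g^Tw=M,\qquad\|y_T-X_Tw\|_0\le m. \tag{6}$$

Taking $y_S=X_Sw$ gives an exact fit of norm at least $M/\|g\|$. This case cannot occur if $m+s<D$. Indeed, the exactly fitted rows of $T$ then have rank $d$, so only finitely many $w$ satisfy the second condition in (6).

We may now assume that (6) has no solution for all large $M$. Let $\tilde\rho$ equal $\rho$ on $[-1,1]$ and $\ln2+|u|-1$ elsewhere. This function is even, convex and continuously differentiable. Consider minimizing

$$\Psi(w,\sigma,y_S)=\sum_T\rho(u_i)+\sum_S\tilde\rho(u_i)+2m\ln\sigma\qquad\text{subject to }\xi^Ty_S=M.$$

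For fixed $(w,\sigma)$, Jensen's inequality shows that an optimal choice of $y_S$ has

$$u_i=\xi_i\bar u\quad(i\in S),\qquad\bar u=\frac{M-g^Tw}{s\sigma}.$$

It remains to minimize

$$\Psi_0(w,\sigma)=\sum_T\rho(u_i)+s\tilde\rho(\bar u)+2m\ln\sigma.$$

Fix an integer $J>m$. Since $\tilde\rho$ grows linearly, $s\tilde\rho\ge J\rho-C$ for some $C$. Thus $\Psi_0+C$ dominates the CR objective of the data set consisting of $T$ and $J$ copies of the observation $(g/s,M/s)$. That data set is regular, because (6) has no solution. The function $\Psi_0$ depends continuously on $\sigma$ and the fitted values of that data set, so it attains its minimum by Lemma 4.

At a minimizer, differentiation in the direction $h$ gives

$$\tilde\rho'(\bar u)\,\|z_S\|_1=-\sum_T\rho'(u_i)z_i. \tag{7}$$

Since $|\rho'|\le1$, condition (3) forces $|\tilde\rho'(\bar u)|<1$, and hence $|\bar u|<1$. Fix the corresponding optimal $y_S$. Then $(w,\sigma)$ minimizes $\Psi(\cdot,\cdot,y_S)$, which coincides with $F$ nearby. It is therefore a local minimizer of $F$.

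Suppose these vectors $w$ stayed bounded along a sequence $M\to\infty$. The bound $|\bar u|<1$ would force $\sigma\to\infty$, and so $u_i\to0$ on $T$. By (7), also $\bar u\to0$. Then $\sum_iq_i\to0$, contradicting (1). Hence $\|w\|\to\infty$. ∎

### E. Proof of Theorem 4

Without changing $V$, assume that the non-constant entries of $X$ are independent standard normals. Standard Gaussian estimates [20] give $X^TX/n\to I$ in operator norm and $\max_i\|x_i\|^2=O_P(d+\ln n)$. Thus $\ell\to0$ in probability.

Let $Z$ be standard normal. Fix $b\in(0,1)$, choose $\theta$ with $\Pr\{Z^2>\theta\}=b$, and put

$$\beta_\infty(b)=E\big[Z^2\mathbf 1\{Z^2>\theta\}\big]=\Pr\{\chi_3^2>\theta\}.$$

We claim that $\beta(bn)\to\beta_\infty(b)$ in probability. The lower bound follows from the law of large numbers applied to one Gaussian column.

For the upper bound, fix a unit vector $h$. The entries of $Xh$ are independent copies of $W\sim N(h_0,1-h_0^2)$, where $h_0$ is the intercept coordinate, or zero if there is none. We first show that

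$$E(W^2-\theta)_+\le E(Z^2-\theta)_+, \tag{8}$$

using the classical crossing argument [21]. By continuity we may assume $0<|h_0|<1$.

The log-ratio of the densities of $W^2$ and $Z^2$ at $t$ is $\ln\cosh(c\sqrt t)$, for a constant $c$, plus an affine function with negative slope. It is concave and tends to $-\infty$. Hence the difference of the densities is nonnegative on a bounded interval and nonpositive outside it.

Subtract from $(t-\theta)_+$ the affine function that agrees with it at the endpoints of this interval. The result is nonpositive on the interval and nonnegative outside it. Both densities have mass one and mean one, so integrating against their difference proves (8).

Since $N_{bn}(z)^2\le bn\theta+\sum_i(z_i^2-\theta)_+$, inequality (8) gives $EN_{bn}(Xh)^2\le n\beta_\infty(b)$. The function $N_{bn}$ is a norm dominated by the Euclidean norm. Gaussian concentration [20] therefore gives, for an absolute constant $c'>0$,

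$$\Pr\Big\{N_{bn}(Xh)>\sqrt n\big(\sqrt{\beta_\infty(b)}+\epsilon\big)\Big\}\le2e^{-c'\epsilon^2n}.$$

Take a union bound over an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^d$ points. With probability tending to one,

$$\sup_{\|h\|=1}N_{bn}(Xh)\le\sqrt n\,\frac{\sqrt{\beta_\infty(b)}+\epsilon}{1-\epsilon}.$$

Together with $X^TX/n\to I$, this proves the claim.

The function $\beta_\infty$ is strictly increasing and equals $1/2$ at $b^*$, so $\mu/n\to b^*$. The two regimes now follow from Theorem 1 and Theorem 2(ii).

Finally, $E[|Z|\mathbf 1\{Z^2>\theta\}]=e^{-\theta/2}E|Z|$. For any $\theta<2\ln2$ and a Gaussian column $z$, the set $\{i:z_i^2>\theta\}$ therefore satisfies (3) with probability tending to one. Letting $\theta\uparrow2\ln2$ gives the bound on $s_1$. ∎

## VI. Conclusion and future work

The weighted equations of CR determine the estimator for every regular response as long as the discarded weight $k/2$ is too small to cover half the squared norm of any fitted vector. Spurious minima appear within one observation of this threshold. Further tuning can improve the breakdown point of the global minimizer, but the breakdown point of the worst local solution remains limited by that of LAD.

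These thresholds are worst-case over responses, so data drawn from a specified noise model may remain unimodal at smaller $\nu$. Locating that typical-case threshold is a natural next problem. Two others are to certify $\mu$ efficiently beyond the leverage bound of Lemma 3, and to treat vector responses with an unknown scatter matrix.
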